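\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{url}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\def\0{\mathsf{0}}
\def\1{\mathsf{1}}
\def\E{\mathbb{E}}
\def\RM{\mathrm{RM}}
\def\Bin{\mathrm{Bin}}
\def\Var{\mathrm{Var}}
\def\TV{\mathrm{TV}}
\def\tx{\widetilde{x}}
\def\cG{\mathcal{G}}

\begin{document}
\title{The Trace Complexity of First-Order Reed-Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, for every fixed and known deletion probability $q\in(0,1)$ and all large blocklengths $n$, the number of traces needed to reconstruct an arbitrary first-order Reed-Muller codeword with error probability $\delta\le 1/3$ is $\Theta(\sqrt n\log(1/\delta))$. For inverse-polynomial error this is $\Theta(\sqrt n\log n)$. The previous bound, due to Rathore and Kashyap, was $\widetilde O(n^2)$ and applied only to $q=1/2$. Our algorithm uses weighted counts of runs, and our lower bound holds for all algorithms. For $1/2\le q\le 1-1/n$, we also show that the factor multiplying $\sqrt n\log(1/\delta)$ is $\exp(\Theta(\log^2\frac{1}{1-q}))$, up to absolute constants.
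\end{abstract}

\section{Introduction}
A trace of a binary sequence $x$ of length $n$ is what remains of $x$ after each bit has been deleted, independently, with probability $q$. Trace reconstruction asks how many independent traces are needed to recover $x$ with high probability. The question was posed by Batu et al.\ \cite{BKKM04}, following related work of Levenshtein \cite{Lev01}.

For arbitrary $x$ and fixed $q$, a series of papers \cite{HMPW08,DOS17,NP17,Chase21} lowered the upper bound to $\exp(\widetilde O(n^{1/5}))$, and Burudgunte, Valiant and Wang \cite{BVW26} have recently made it quasipolynomial. Polynomial lower bounds were proved in \cite{BKKM04,HL20,ChaseLB}, and a recent preprint \cite{OAI26} gives the superpolynomial lower bound $n^{\Omega(\log\log n)}$. Far fewer traces can suffice when $x$ is random \cite{HPPZ19}, sparse \cite{KMMP21}, or drawn from a code designed for the purpose \cite{CGMR20}. The work closest to ours is that of Rathore and Kashyap \cite{RK25}, who took $x$ from the first-order Reed-Muller code $\RM(m,1)$, with $n=2^m$. For $q=\frac12$, they proved that the expected number of runs in a trace separates codewords having the same first bit by a constant. They deduced that $O(n^2\log n)$ traces give inverse-polynomial error. (A bounded-differences inequality in their last step would reduce this to $O(n\log n)$.)

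We also count runs, but we weight each run boundary according to its position in the trace. If the first $L=2^v$ bits of a codeword are known, the next $L$ bits are either a copy of them or their complement. The choice affects the expected number of runs in a window of length $O(\sqrt L)$ by a constant, and we show that the count in this window has variance only $O(\sqrt L)$. Counts of adjacent pairs in a window were used by Holden and Lyons \cite{HL20} to distinguish two particular, nearly alternating sequences, and localized substring counts were studied by Mazooji and Shomorony \cite{MS22}. To start the recursion we use geometric weights, as in the generating-function method of \cite{DOS17,NP17}. Our lower bound builds on another idea from \cite{HL20}: in a periodic sequence, the periods that are deleted entirely hide the location of a defect.

We prove two main results. Theorem~\ref{thm:upper} (Section~\ref{sec:upper}) states that, for any known $q=1-p\in(0,1)$, a codeword of $\RM(m,1)$ can be reconstructed with error probability $\delta\le\frac13$ from $\exp(O(\log^2(2/p)))\sqrt n\log(1/\delta)$ traces. Theorem~\ref{thm:lower} (Section~\ref{sec:lower}) gives a lower bound of the same form, provided that $n$ is large, $q$ is bounded away from $0$, and $p\ge 1/n$. Hence the trace complexity is $\Theta(\sqrt n\log(1/\delta))$ for every fixed $q$. It also follows that, when $\delta$ is fixed and $p$ varies with $n$, polynomially many traces suffice if and only if $\log(1/p)=O(\sqrt{\log n})$.

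\section{Notation and Preliminaries}\label{sec:prelims}
Throughout, $p=1-q$ and $n=2^m$. Logarithms are natural unless a base is shown, and constants are absolute unless we say otherwise. We replace the bits $\0$ and $\1$ by the symbols $+1$ and $-1$, and we index sequences from $0$. We write $|u|$ for the length of a sequence $u$, $\overline u=-u$ for its complement, and $uu'$ for a concatenation. The symbols of a trace of $x$ are $\tx_0,\tx_1,\ldots$, with $\tx_t=0$ beyond the end of the trace. The law of the trace is $P_x$, and $\E_x$ denotes expectation under this law.

Let $N(m,q,\delta)$ be the least number of traces from which some algorithm, given $m$, $q$ and $\delta$, recovers every $x\in\RM(m,1)$ with probability at least $1-\delta$.

\subsection{Binary First-Order Reed-Muller Codes}
We use the standard lexicographic order of coordinates, as in \cite{RK25}. A codeword is then specified by its first symbol $x_0$ and by \emph{signs} $s_0,\ldots,s_{m-1}\in\{\pm1\}$:
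$$
x_i=x_0\prod_{l<m}s_l^{\,i_l},\qquad\text{where } i=\sum_{l<m}i_l2^l,\quad i_l\in\{0,1\}.
$$
Put $\sigma_v=s_0s_1\cdots s_v$. A \emph{dyadic block} is a set of positions of the form $[a2^v,(a+1)2^v)$, with $a$ an integer. The following facts can be read off from binary expansions.
\begin{itemize}
\item[(F1)] On a dyadic block of length $2^v$, the codeword equals $\pm(x_0,\ldots,x_{2^v-1})$.
\item[(F2)] If $a\in(0,n)$ is an odd multiple of $2^v$ and $0\le i,j<2^v$, then $x_{a-1-i}\,x_{a+j}=\sigma_v\,x_ix_j$.
\end{itemize}
Define
$$
B_v(z)=x_0\sum_{i<2^v}x_iz^i=\prod_{l<v}\bigl(1+s_lz^{2^l}\bigr),
\qquad
\kappa=\prod_{l\ge0}\bigl(1-(1-p/2)^{2^l}\bigr).
$$
Comparing factors gives
\begin{equation}\label{eq:B}
B_v(z)\ge\kappa\qquad\text{for }0\le z\le 1-p/2 .
\end{equation}
In the product defining $\kappa$, at most $\log_2(4/p)$ indices satisfy $2^lp<2$, and each of their factors is at least $p/2$. The other factors have product at least $1-\sum_{l\ge0}e^{-2^l}>0.4$. Therefore
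\begin{equation}\label{eq:kappa}
0.4\,(p/2)^{\log_2(4/p)}\le\kappa\le p/2 .
\end{equation}

\subsection{Median of Means}\label{sec:mom}
Let $Y$ have variance at most $V$, and let $\Delta>0$ and $\lambda\ge1$. Take $\lceil8\lambda\rceil$ groups of $\lceil4V/\Delta^2\rceil$ independent copies of $Y$. By Chebyshev's inequality, each group average misses $\E[Y]$ by $\Delta$ or more with probability at most $\frac14$. By Hoeffding's inequality, the median of the averages does so with probability at most $e^{-\lambda}$.

\subsection{Hellinger Distance}
For distributions $P,Q$ on a countable set, let $h^2(P,Q)=\frac12\sum_u(\sqrt{P(u)}-\sqrt{Q(u)})^2$. We use the following standard facts; see, e.g., \cite[Sec.~2.4]{Tsy09}. The function $h$ is a metric, and it does not increase when the same map is applied to both distributions. Its square is subadditive over product distributions. Moreover, $h^2(P,Q)$ is at most the total variation distance $\TV(P,Q)$, and at most $\chi^2(P\|Q)=\Var_Q(P/Q)$.

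If a test distinguishes $P$ from $Q$ using $N$ samples, with both error probabilities at most $\delta$, then
$$
1-2\delta\le\TV(P^{\otimes N},Q^{\otimes N})\le\sqrt{1-(1-h^2(P,Q))^{2N}} .
$$
When $h^2(P,Q)\le\frac12$ and $\delta\le\frac13$, this yields
\begin{equation}\label{eq:testing}
N\ \ge\ \frac{1}{4h^2(P,Q)}\log\frac1{4\delta(1-\delta)}\ =\ \Omega\left(\frac{\log(1/\delta)}{h^2(P,Q)}\right).
\end{equation}

\section{Expected Value of a Weighted Run Count}\label{sec:runs}
The product $\tx_t\tx_{t+1}$ equals $-1$ exactly when a new run starts at position $t+1$ of the trace. We therefore regard $\sum_t\phi(t)\tx_t\tx_{t+1}$ as a weighted run count. The following lemma is the weighted counterpart of \cite[Theorem~1]{RK25}.

\begin{lemma}\label{lem:mean}
For any $x\in\{\pm1\}^n$ and any real weights $\phi(0),\phi(1),\ldots$,
$$
\E_x\Bigl[\sum_{t\ge0}\phi(t)\,\tx_t\tx_{t+1}\Bigr]
=p^2\sum_{0\le i<j<n}x_ix_j\,q^{j-i-1}\,\E\bigl[\phi(\Bin(i,p))\bigr].
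$$
\end{lemma}
\begin{proof}
Positions $i<j$ become adjacent in the trace when both are retained and all positions between them are deleted. This has probability $p^2q^{j-i-1}$. In that case the index of $x_i$ in the trace is the number of retained positions before $i$. This number has law $\Bin(i,p)$ and is independent of the event just described.
\end{proof}

\section{Trace Reconstruction for $\RM(m,1)$}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $m\ge1$, $q\in(0,1)$ and $\delta\in(0,\frac13]$,
$$
N(m,q,\delta)\le e^{C\log^2(2/p)}\,\sqrt n\,\log(1/\delta).
$$
\end{theorem}

The algorithm treats short and long scales separately, with the dividing line at
$$
L_0=400\,\kappa^{-11}.
$$
This number does not depend on $n$, and $L_0\ge2/p$ by \eqref{eq:kappa}. The signs $s_v$ with $2^v\le L_0$ are all read from the single statistic
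$$
D=\sum_{t\ge0}\Bigl(1-\frac1{pL_0}\Bigr)^t\,\tx_t\tx_{t+1},
$$
which satisfies $|D|\le L_0$.

\begin{proposition}\label{prop:short}
If $x,y\in\RM(m,1)$ differ in some sign $s_v$ with $2^v\le L_0$, then $|\E_x[D]-\E_y[D]|\ge\kappa^4/(2L_0)$.
\end{proposition}

The remaining signs are found one at a time. For $v<m$ with $2^v>L_0$, define
$$
I_v=\bigl\{t\in\mathbb Z:\ |t-p2^v|\le2\sqrt{2^v/\kappa}\bigr\},
\qquad
Y_v=\sum_{t\in I_v}\tx_t\tx_{t+1}.
$$

\begin{proposition}\label{prop:long}
Let $x\in\RM(m,1)$ and $L_0<2^v<n$. There is a number $\theta_v$, determined by $q$, $v$ and $s_0,\ldots,s_{v-1}$, such that
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\sigma_v\,(\E_x[Y_v]-\theta_v)\ge\kappa^4$;
\item $\Var(Y_v)=O(\sqrt{2^v/\kappa})$.
\end{enumerate}
\end{proposition}

We derive the theorem from these two propositions, and then prove them in Sections~\ref{sec:short} and~\ref{sec:long}.

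\subsection{Proof of Theorem~\ref{thm:upper}}
All expectations below are estimated by the method of Section~\ref{sec:mom}, from one common collection of traces.
\begin{description}
\item[Step 1:] Estimate $\E_x[\tx_0]$ with error less than $\kappa^2$, and take $x_0$ to be the sign of the estimate.
\item[Step 2:] Estimate $\E_x[D]$ with error less than $\kappa^4/(4L_0)$. Find a codeword $y$ for which $\E_y[D]$ is closest to the estimate, and adopt its signs $s_v$ for $2^v\le L_0$.
\item[Step 3:] For each $v$ with $L_0<2^v<n$, in increasing order, estimate $\E_x[Y_v]$ with error less than $\kappa^4$. Compute $\theta_v$ from the signs already found. Set $\sigma_v=+1$ if the estimate exceeds $\theta_v$, and $\sigma_v=-1$ otherwise. Put $s_v=\sigma_v\sigma_{v-1}$.
\end{description}

Suppose that every estimate has the required accuracy. We have $\E_x[\tx_0]=\sum_ipq^ix_i=x_0\,pB_m(q)$, and $pB_m(q)\ge2\kappa^2$ by \eqref{eq:B} and \eqref{eq:kappa}. So Step~1 is correct. Step~2 is correct by Proposition~\ref{prop:short}. Step~3 is then correct by Proposition~\ref{prop:long}(a) and induction on $v$.

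The statistics being estimated do not depend on any decision of the algorithm, so a union bound applies. Allow failure probability $\delta/3$ in each of Steps~1 and~2, and $2^{v-m}\delta/3$ for the estimate of $\E_x[Y_v]$. These add up to at most $\delta$. The first two steps need $O(L_0^4\kappa^{-8}\log(1/\delta))$ traces. By Proposition~\ref{prop:long}(b), the estimate of $\E_x[Y_v]$ needs
\begin{equation}\label{eq:level}
O\bigl(\kappa^{-9}\,2^{v/2}\,(m-v+\log(1/\delta))\bigr)
\end{equation}
traces. Since $(m-v)2^{(v-m)/2}$ is bounded, this is $O(\kappa^{-9}\sqrt n\log(1/\delta))$ for every $v$. Thus $O((\kappa^{-9}\sqrt n+\kappa^{-52})\log(1/\delta))$ traces suffice, and \eqref{eq:kappa} gives the theorem. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:short}}\label{sec:short}
Let $z=1-1/L_0$. For the weights $\phi$ defining $D$, we have $\E[\phi(\Bin(i,p))]=z^i$. Every pair of distinct positions, taken in increasing order, has a unique representation $(a-1-i,\,a+j)$ as in (F2): the point $a$ splits in half the smallest dyadic block containing both. Hence Lemma~\ref{lem:mean} and (F2) give
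\begin{equation}\label{eq:ED}
\E_x[D]=p^2\sum_{v<m}\sigma_vB_v(q/z)B_v(q)\sum_{\substack{0<a<n\\ a/2^v\text{ odd}}}z^{a-1}
=\frac{p^2(1-z^n)}{z}\,F(z,q;s).
\end{equation}
Here, for $0<\tau<\zeta<1$ and any finite sequence $s$ of signs,
$$
F(\zeta,\tau;s)=\sum_{v<|s|}\sigma_v\,B_v(\tau/\zeta)\,B_v(\tau)\,\frac{\zeta^{2^v}}{1-\zeta^{2^{v+1}}} .
$$
Writing $s=(s_0,s')$ and separating the term $v=0$, we obtain
\begin{equation}\label{eq:rec}
F(\zeta,\tau;s)=s_0\Bigl[\frac{\zeta}{1-\zeta^2}+\Bigl(1+\frac{s_0\tau}{\zeta}\Bigr)(1+s_0\tau)\,F(\zeta^2,\tau^2;s')\Bigr].
\end{equation}
The next lemma says that the later signs can never compensate for a change in the first one.

\begin{lemma}\label{lem:gap}
For $0<\tau<\zeta<1$ and any finite sequences $s',s''$ of signs,
$$
F(\zeta,\tau;(+1,s'))-F(\zeta,\tau;(-1,s''))\ge\zeta/2 .
$$
\end{lemma}
\begin{proof}
Put $f(\zeta,\tau;s)=\frac{1-\zeta}{\zeta}F(\zeta,\tau;s)$. Then \eqref{eq:rec} becomes
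$$
f(\zeta,\tau;s)=s_0\,\frac{1+(\zeta+s_0\tau)(1+s_0\tau)\,f(\zeta^2,\tau^2;s')}{1+\zeta}.
$$
We show by induction on $|s|$ that $f(\zeta,\tau;s)\in[-\frac1{1+\tau},\frac1{1-\tau}]$ for all $0<\tau<\zeta<1$. The empty sequence gives $f=0$. For nonempty $s$, the induction hypothesis places $f(\zeta^2,\tau^2;s')$ in $[-\frac1{1+\tau^2},\frac1{1-\tau^2}]$. Let $\varepsilon=\frac{1-\zeta}{1+\zeta}>0$. Substituting the endpoints, we find that the affine map above carries this interval onto
$$
\Bigl[\frac{\varepsilon-\tau}{1+\tau^2},\ \frac1{1-\tau}\Bigr]\ \text{ if }s_0=+1,
\qquad
\Bigl[-\frac1{1+\tau},\ \frac{-\varepsilon-\tau}{1+\tau^2}\Bigr]\ \text{ if }s_0=-1.
$$
The second interval lies to the left of the first, so both are contained in $[-\frac1{1+\tau},\frac1{1-\tau}]$. This completes the induction. The distance between the two intervals is $2\varepsilon/(1+\tau^2)$. The difference in the lemma is therefore at least $\frac{2\zeta}{(1+\zeta)(1+\tau^2)}\ge\zeta/2$.
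\end{proof}

Now let $v$ be the first index at which the signs of $x$ and $y$ differ, so that $2^v\le L_0$. Since $z\ge1-p/2$ and $q\le(1-p/2)^2$, both $q$ and $q/z$ are at most $1-p/2$. Apply \eqref{eq:rec} $v$ times, and then Lemma~\ref{lem:gap} with $\zeta=z^{2^v}$ and $\tau=q^{2^v}$. By \eqref{eq:B}, the values of $F(z,q;\cdot)$ for $x$ and $y$ differ by at least
$$
B_v(q/z)\,B_v(q)\,\frac{z^{2^v}}2\ \ge\ \frac{\kappa^2}{2}\Bigl(1-\frac1{L_0}\Bigr)^{L_0}\ \ge\ \frac{\kappa^2}8 .
$$
The factor in front of $F$ in \eqref{eq:ED} is at least $p^2/L_0\ge4\kappa^2/L_0$, and the proposition follows. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:long}}\label{sec:long}
Write $L=2^v$, $W=2\sqrt{L/\kappa}$ and $I=I_v$. From $L>L_0$ and $p\ge2\kappa$ we get $1\le W\le pL/4$. Consequently $|I|\le5\sqrt{L/\kappa}$, and every $t\in I$ satisfies $1\le t\le\frac32pL-1$.

Let $\cG$ be the event that at most $\frac32pL$ of the first $2L$ symbols are retained. Outside $\cG$, every symbol appearing in $Y_v$ comes from the first $2L$ positions of $x$. Chebyshev's inequality gives $\Pr(\cG)\le8/(pL)$, and so
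\begin{equation}\label{eq:G}
|I|\Pr(\cG)\le20\,\kappa^{-3/2}L^{-1/2}\le\kappa^4 .
\end{equation}

\begin{proof}[Proof of (a)]
Let $\pi(i)=\Pr(\Bin(i,p)\in I)$. By Lemma~\ref{lem:mean},
$$
\E_x[Y_v]=p^2\sum_{i<j}x_ix_j\,q^{j-i-1}\pi(i).
$$
We split this sum into three parts. Define $\theta_v$ to be the contribution of the pairs lying entirely in $[0,L)$ or entirely in $[L,2L)$. By (F1), it depends on $x$ only through $s_0,\ldots,s_{v-1}$. The pairs with $j\ge2L$ can appear in $Y_v$ only on the event $\cG$. By \eqref{eq:G}, their contribution has absolute value at most $\kappa^4$. By (F2), the remaining pairs, which have $i<L\le j<2L$, contribute $\sigma_v\Gamma$, where
$$
\Gamma=p^2B_v(q)\sum_{i<L}x_0x_i\,q^i\,\pi(L-1-i).
$$
The last sum would equal $B_v(q)$ if $\pi$ were identically $1$. Markov's inequality, applied to $(\Bin(L-1-i,p)-pL)^2$, bounds the error by
$$
\sum_{i<L}q^i\bigl(1-\pi(L-1-i)\bigr)\le\sum_{i\ge0}q^i\,\frac{pL+p^2(i+1)^2}{W^2}\le\frac{L+2/p}{W^2}\le\frac\kappa2 .
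$$
By \eqref{eq:B}, $\Gamma\ge p^2\kappa^2/2\ge2\kappa^4$. Hence $\sigma_v(\E_x[Y_v]-\theta_v)\ge\Gamma-\kappa^4\ge\kappa^4$.
\end{proof}

For part (b), note that the window corresponds to a random interval of $x$. We must show that the position of this interval has little effect on the count.

\begin{proof}[Proof of (b)]
Let $x^*$ be the infinite periodic repetition of $(x_0,\ldots,x_{2L-1})$. Pass it through the deletion channel, using the same deletions as for $x$ in the first $2L$ positions. Let $J_0<J_1<\cdots$ be the retained positions, and put $Y^*=\sum_{t\in I}x^*_{J_t}x^*_{J_{t+1}}$. Then $Y_v=Y^*$ outside $\cG$, so \eqref{eq:G} gives
\begin{equation}\label{eq:couple}
\E[(Y_v-Y^*)^2]\le4|I|^2\Pr(\cG)\le|I| .
\end{equation}
Define $g(i)=p\sum_{d\ge1}q^{d-1}x^*_ix^*_{i+d}$. This function has period $2L$ and takes values in $[-1,1]$. Let $\rho$ be its average over a period, and let $S(j)=\sum_{i=0}^j(g(i)-\rho)$.

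We first bound $S$. Let $H$ be a dyadic block of length at most $2L$, and expand $\sum_{i\in H}g(i)$. By (F1), the terms with $i+d\in H$ have a sum that depends only on $|H|$. The other terms have total absolute value at most $\sum_{l\ge0}q^l=1/p$. So the sums of $g$ over any two dyadic blocks of this length differ by at most $2/p$. Their average over a period is $\rho|H|$, and thus $|\sum_{i\in H}(g(i)-\rho)|\le2/p$. The interval $[0,j]$ is a disjoint union of whole periods and at most $v+1$ dyadic blocks. Hence
\begin{equation}\label{eq:S}
p\,|S(j)|\le2(v+1)\qquad\text{for all }j\ge0 .
\end{equation}

For $t\ge1$, set
$$
\xi_t=x^*_{J_t}x^*_{J_{t+1}}-g(J_t),\qquad
\xi_t'=g(J_t)-\rho-p\bigl(S(J_t)-S(J_{t-1})\bigr).
$$
The gaps $J_t-J_{t-1}$ are independent and geometric with parameter $p$. By the definition of $g$, we have $\E[\xi_t\mid J_0,\ldots,J_t]=0$. Also, given $J_0,\ldots,J_{t-1}$ with $J_{t-1}=i$, both $g(J_t)-\rho$ and $p(S(J_t)-S(i))$ have expectation $p\sum_{d\ge1}q^{d-1}(g(i+d)-\rho)$. So each of $(\xi_t)$ and $(\xi_t')$ is a martingale difference sequence. Their $L^2$ norms satisfy $\|\xi_t\|_2\le1$ and $\|\xi_t'\|_2\le2+2p\|J_t-J_{t-1}\|_2\le5$. Since
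$$
Y^*-\rho|I|=\sum_{t\in I}\xi_t+\sum_{t\in I}\xi_t'+p\bigl(S(J_{\max I})-S(J_{\min I-1})\bigr),
$$
the orthogonality of martingale differences, together with \eqref{eq:couple} and \eqref{eq:S}, yields
$$
\bigl\|Y_v-\rho|I|\bigr\|_2\le7\sqrt{|I|}+4(v+1).
$$
As $(v+1)^2=O(\sqrt L)$, we conclude that $\Var(Y_v)=O(\sqrt{L/\kappa})$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $q_0\in(0,1)$ there are $c>0$ and $m_0$ such that, whenever $m\ge m_0$, $q_0\le q\le1-1/n$ and $\delta\in(0,\frac13]$,
$$
N(m,q,\delta)\ge c\,e^{c\log^2(2/p)}\,\sqrt n\,\log(1/\delta).
$$
\end{theorem}

A single pair of codewords is enough to force this many traces.

\begin{proposition}\label{prop:pair}
Let $m\ge8$ and $0<q_0\le q\le1-1/n$. There are distinct $x,y\in\RM(m,1)$, with the same first symbol, such that
$$
h^2(P_x,P_y)\le C_1\,e^{-c_1\log^2(2/p)}\,n^{-1/2},
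$$
where $c_1>0$ is absolute and $C_1$ depends only on $q_0$.
\end{proposition}

The right-hand side is at most $\frac12$ once $m$ is large in terms of $q_0$. A reconstruction algorithm must distinguish $x$ from $y$, so \eqref{eq:testing} gives Theorem~\ref{thm:lower}.

A decoder can always delete further symbols itself, so $N(m,q,\delta)$ is nondecreasing in $q$. The lower bound at $p=1/n$ therefore also applies to smaller $p$. Together with Theorem~\ref{thm:upper}, this proves the criterion for polynomial trace complexity stated in the introduction.

\subsection{Proof of Proposition~\ref{prop:pair}}
We identify a distribution $P$ on finite sequences with the formal series $\sum_uP(u)\,u$. Series are multiplied by concatenating their terms, and the empty sequence is written $1$. Different parts of the input undergo independent deletions, so $P_{uu'}=P_uP_{u'}$.

Let $0\le k\le m-4$ be an integer to be chosen, and put $L=2^k$ and $a=n/(8L)\ge2$. Let $A=A_k$ be the Thue-Morse sequence of length $L$, defined by $A_0=(+1)$ and $A_{j+1}=A_j\overline{A_j}$. Our pair is
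$$
x=(A\overline A)^{4a},\qquad
y=(A\overline A)^{a}(\overline AA)^{2a}(A\overline A)^{a}
=(A\overline A)^{a}\,\overline A\,(A\overline A)^{2a-1}\,A\,(A\overline A)^{a}.
$$
Both are codewords. The negative signs of $x$ are $s_0,\ldots,s_k$, and those of $y$ are the same together with $s_{m-2}$ and $s_{m-1}$. With $U=P_AP_{\overline A}$, we have
$$
P_x=U^{4a},\qquad P_y=U^aP_{\overline A}\,U^{2a-1}P_A\,U^a .
$$
For arbitrary finite sequences $u,u'$, define the distribution $Q_{u,u'}=U^a\,u\,U^{2a-1}\,u'\,U^a$.

We need three lemmas, which are proved in Section~\ref{sec:lemmas}. The first says that short insertions are hard to detect. It is a Hellinger analogue of \cite[Lemma~2.4]{HL20}, which bounds the total variation distance caused by one defect by $O(n^{-1/4})$. A total variation bound of that size would by itself give only $\Omega(n^{1/4})$ traces.

\begin{lemma}\label{lem:insert}
With $K=85\,q^{-2L}$, we have $h^2(Q_{u,u'},P_x)\le K^{1+|u|+|u'|}/\sqrt{pn}$ for all $u,u'$.
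\end{lemma}

The second lemma shows that, for small $p$, the short insertions can be cancelled altogether if negative coefficients are allowed.

\begin{lemma}\label{lem:root}
Suppose that $\lambda:=1/(8pL)\ge1$. There are real numbers $\gamma(u,u')$, equal to zero whenever $|u|+|u'|\le k$, such that
$$
P_y-P_x=\sum_{u,u'}\gamma(u,u')\,(Q_{u,u'}-P_x)
\qquad\text{and}\qquad
\sum_{u,u'}|\gamma(u,u')|\,\lambda^{|u|+|u'|}\le6 .
$$
\end{lemma}

The third lemma extends the convexity of $h^2$ to such combinations, at the cost of a constant.

\begin{lemma}\label{lem:convex}
Let $P,P',Q_1,Q_2,\ldots$ be distributions on a countable set. If $P'-P=\sum_i\gamma_i(Q_i-P)$ and $\sum_i|\gamma_i|\le1$, then $h^2(P',P)\le8\sum_i|\gamma_i|\,h^2(Q_i,P)$.
\end{lemma}

Let $p_0=1360^{-4}$. There are two cases.

\emph{Case 1: $p>p_0$.} Take $k=0$, so that $K\le85/q_0^2$. Then $P_y$ is a mixture of the distributions $Q_{u,u'}$ with $|u|,|u'|\le1$. Lemmas~\ref{lem:insert} and~\ref{lem:convex} give $h^2(P_x,P_y)\le8K^3/\sqrt{p_0n}$. This suffices, because $\log(2/p)$ is bounded in this case.

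\emph{Case 2: $p\le p_0$.} Take $k=\lfloor\frac12\log_2(1/p)\rfloor$. Then $L\le p^{-1/2}\le\sqrt n$, so $k\le m/2\le m-4$. Also $q^{2L}\ge1-2\sqrt p\ge\frac12$, so $K\le170$. Finally, $\lambda\ge p^{-1/2}/8\ge170\,p^{-1/4}$. In particular, $K/\lambda\le p^{1/4}$ and $\sum|\gamma(u,u')|\le6/\lambda\le1$. The three lemmas now give
$$
h^2(P_x,P_y)\le\frac{8K}{\sqrt{pn}}\sum_{u,u'}|\gamma(u,u')|\,K^{|u|+|u'|}
\le\frac{48K}{\sqrt{pn}}\Bigl(\frac K\lambda\Bigr)^{k+1}
\le\frac{8160}{\sqrt n}\;p^{\frac18\log_2(1/p)-\frac12}.
$$
Since $\log_2(1/p)>8$, the exponent of $p$ is at least $\frac1{16}\log_2(1/p)$, and the proposition follows. \hfill$\square$

\section{Proofs of Lemmas~\ref{lem:insert}--\ref{lem:convex}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:insert}]
Let $\eta=q^{2L}$, and write $U=\eta+(1-\eta)\mu$, where $\mu$ is a distribution on nonempty sequences. We call a sample from $\mu$ a \emph{piece}. Note that $2Lp\,\eta\le1-\eta\le2Lp$. The sequence $A\overline A$ contains each symbol $L$ times. So each of the two sequences of length one has $\mu$-probability $Lpq^{2L-1}/(1-\eta)\ge\eta/2$.

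Put $r=a-1\ge a/2$. A sample from $U^r$ is a concatenation of $\Bin(r,1-\eta)$ independent pieces. Let $b(\cdot)$ be the mass function of this binomial distribution, and let $\beta=\max_ib(i)$. Its variance is $V=r\eta(1-\eta)\ge\eta^2pn/8$, and its characteristic function has modulus at most $e^{-2V\omega^2/\pi^2}$ for $|\omega|\le\pi$. Fourier inversion gives
\begin{equation}\label{eq:beta}
\beta\le V^{-1/2}\le\frac{\sqrt8}{\eta\sqrt{pn}} .
\end{equation}

Fix $u$ of length $\ell\ge1$. We first compare $U^ruU^r$ with $U^r\mu^\ell U^r$. Let $M_1,M_2$ be independent with law $b$. Both distributions arise by concatenating a list of $M_1+\ell+M_2$ pieces. In the second, all pieces are i.i.d. In the first, the pieces numbered $M_1+1,\ldots,M_1+\ell$ are replaced by the individual symbols of $u$. It is enough to bound the $\chi^2$ divergence between the two random lists.

The length of the list has the same law in both cases. Given $M_1+M_2=t$, the likelihood ratio of the first list to the second is $\sum_iw_iZ_i$, where
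$$
w_i=\frac{b(i)\,b(t-i)}{\Pr(M_1+M_2=t)},
$$
and $Z_i$ is the indicator that pieces $i+1,\ldots,i+\ell$ are the individual symbols of $u$, divided by the probability of this event for i.i.d.\ pieces. For i.i.d.\ pieces, $\Var(Z_i)\le(2/\eta)^\ell$, and $Z_i$ is independent of $Z_j$ when $|i-j|\ge\ell$. Since $\sum_iw_i=1$, the likelihood ratio has conditional variance at most $2\ell(2/\eta)^\ell\max_iw_i$. As $b$ is log-concave, the average of $\max_iw_i$ over $t$ is
$$
\sum_t\max_ib(i)\,b(t-i)=\sum_tb(\lfloor t/2\rfloor)\,b(\lceil t/2\rceil)\le2\beta .
$$
Hence
\begin{equation}\label{eq:ins1}
h^2(U^ruU^r,\,U^r\mu^\ell U^r)\le4\ell\,(2/\eta)^\ell\beta ,
\end{equation}
and this holds trivially for $\ell=0$ as well.

Since $b$ is unimodal, the laws of $M_1$ and $M_1+1$ have total variation distance $\beta$. Adding one piece at a time, we obtain
\begin{equation}\label{eq:ins2}
h^2(U^r\mu^\ell U^r,\,U^{2r})\le\ell\beta,\qquad h^2(U^{2r},\,U^{2r+1})\le\beta .
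\end{equation}
The second bound uses $U^{2r+1}=\eta\,U^{2r}+(1-\eta)\,U^r\mu U^r$. By \eqref{eq:ins1}, \eqref{eq:ins2} and the triangle inequality, the squared Hellinger distance from $U^ruU^r$ to either $U^{2r}$ or $U^{2r+1}$ is at most
$$
3\bigl(4\ell(2/\eta)^\ell+\ell+1\bigr)\beta\le15\,(4/\eta)^\ell\beta .
$$
Finally,
$$
Q_{u,u'}=U\,(U^ruU^r)\,U\,(U^ru'U^r)\,U,\qquad P_x=U\,(U^{2r})\,U\,(U^{2r+1})\,U .
$$
Subadditivity gives $h^2(Q_{u,u'},P_x)\le30\,(4/\eta)^{|u|+|u'|}\beta$. The lemma follows from \eqref{eq:beta}, since $30\sqrt8<85$.
\end{proof}

In the next proof we treat each of the two extra blocks of $y$ as approximately half of a period, by taking a square root of $U$.

\begin{proof}[Proof of Lemma~\ref{lem:root}]
The real series $G$ for which $\|G\|=\sum_u|G(u)|\lambda^{|u|}$ is finite form a Banach algebra. We have $\|P_A\|=\|P_{\overline A}\|=(q+p\lambda)^L\le e^{1/8}$. Write $U=q^{2L}(1+G)$, where $G$ has no constant term. The hypothesis implies $q\ge\frac12$, so
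$$
\|G\|=(1+p\lambda/q)^{2L}-1\le e^{1/2}-1<1 .
$$
Therefore the binomial series
$$
R=q^L\sum_{j\ge0}\binom{1/2}{j}G^j
$$
converges, with $R^2=U$ and $\|R\|\le\sum_j|\binom{1/2}{j}|=2$. Define
$$
\gamma(u,u')=P_{\overline A}(u)\,P_A(u')-R(u)\,R(u').
$$
Then $\sum|\gamma(u,u')|\lambda^{|u|+|u'|}\le e^{1/4}+4\le6$. As $\lambda\ge1$, all the sums below converge absolutely. From $R^2=U$ we get $(\sum_uR(u))^2=1$, so $\sum\gamma(u,u')=0$. Moreover,
$$
\sum_{u,u'}\gamma(u,u')\,Q_{u,u'}=P_y-U^aR\,U^{2a-1}R\,U^a=P_y-U^{4a}=P_y-P_x .
$$
This proves the required identity.

It remains to show that $P_A$, $P_{\overline A}$ and $R$ agree on all sequences of length at most $k$. For the first two, this is the classical doubling argument (see, e.g., \cite{MMSSS91}), which we recall. Let $E_j=P_{A_j}-P_{\overline{A_j}}$. Then $E_0$ has no constant term, and
$$
E_{j+1}=E_j\,P_{\overline{A_j}}-P_{\overline{A_j}}\,E_j .
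$$
The constant term of $P_{\overline{A_j}}$ cancels on the right. By induction, $E_j$ is supported on sequences of length greater than $j$.

It follows that $R^2=P_AP_{\overline A}$ agrees with $P_A^2$ on sequences of length at most $k$. Both $R$ and $P_A$ have constant term $q^L$. For nonempty $u$, the coefficient of $u$ in $R^2$ is $2q^LR(u)$ plus products of coefficients of shorter sequences, and the same formula holds for $P_A^2$. Induction on $|u|$ gives $R(u)=P_A(u)$ for $|u|\le k$. Thus $\gamma(u,u')=0$ when $|u|+|u'|\le k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
For $\alpha\ge0$, let $\psi_\alpha(t)=t^2/(\alpha+|t|)$, with $\psi_\alpha(0)=0$. This function is even and convex. For $\alpha'\ge0$ and $M=\max(\alpha,\alpha')$, we have $M\le(\sqrt\alpha+\sqrt{\alpha'})^2\le4M$ and $M\le\alpha+|\alpha'-\alpha|\le2M$. Hence
$$
\tfrac12\bigl(\sqrt{\alpha'}-\sqrt\alpha\bigr)^2\le\psi_\alpha(\alpha'-\alpha)\le4\bigl(\sqrt{\alpha'}-\sqrt\alpha\bigr)^2 .
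$$
Jensen's inequality, with the leftover weight $1-\sum_i|\gamma_i|$ placed at $0$, gives
$$
\psi_{P(u)}\bigl(P'(u)-P(u)\bigr)\le\sum_i|\gamma_i|\,\psi_{P(u)}\bigl(Q_i(u)-P(u)\bigr)
$$
for every $u$. Summing over $u$ and using the two-sided bound proves the lemma.
\end{proof}

\section{Conclusion}
For every fixed deletion probability, the trace complexity of $\RM(m,1)$ is $\Theta(\sqrt n\log(1/\delta))$, and weighted run counts attain it. Our bounds also give the order of the exponent in the dependence on $p$ as $p$ decreases to $1/n$. They do not determine the constant in that exponent, nor the behavior when $q$ tends to $0$ with $n$.

The square-root bound does not extend to higher orders. For $m\ge3$, the code $\RM(m,2)$ contains $\0^{n/4}(\0\1)^{n/4}\0^{n/4}$ and $\0^{n/4}(\1\0)^{n/4}\0^{n/4}$, whose $i$-th bits are $i_0(i_{m-1}+i_{m-2})$ and $(1+i_0)(i_{m-1}+i_{m-2})$ modulo $2$. The second is obtained from the first by moving one $\0$ from the front to the back. Since $\chi^2(\Bin(\ell-1,p)\,\|\,\Bin(\ell,p))=p/(q\ell)$, their trace laws have squared Hellinger distance $O(1/n)$ for fixed $q$. As in the classical example of \cite{BKKM04}, $\Omega(n)$ traces are therefore needed for every order $r\ge2$. We do not know whether polynomially many traces suffice for each fixed order.

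\end{document}
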